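# Longer Targets, Worse Decisions: The Collapse of Unit-Energy Channel Shortening

Claude

*Autonomous unpublished manuscript*

**Abstract.** MMSE channel shortening requires a constraint on the target filter, and two classical choices are the monic and unit-energy constraints. For binary inputs, the monic receiver is known to be MAP optimal in the IIR limit. We determine what happens to the unit-energy receiver of Falconer and Magee as its target length $L$ grows. We assume IID binary inputs, an IIR equalizer, and a real rational channel whose spectral peaks are nondegenerate. For all sufficiently large $L$ and SNR, the generalized mutual information of the receiver is within constant factors of $\min\{1,\mathsf{SNR}^{1/3}/L\}$. Once $L$ exceeds a constant multiple of $\mathsf{SNR}^{1/3}$, its bit error rate is at least of order $\mathsf{SNR}^{-1/3}$. Suppose further that the only peak is at DC or at the Nyquist frequency. Then the receiver loses at least $30\log_{10}L-O(1)$ dB at high SNR, and as $L\to\infty$ its bit error rate stays above a positive constant that does not depend on the SNR. The cause is that a long unit-energy target makes the Viterbi detector act as a one-bit noise-shaping quantizer, which fits the noise at the expense of the data.

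**Keywords:** Intersymbol interference, channel shortening, target design, unit-energy constraint, mismatched decoding, error floor, sigma-delta modulation.

## I. Introduction

A channel shortening receiver equalizes an intersymbol interference (ISI) channel to a target of length $L$ and runs the Viterbi algorithm on the trellis of that target. In the classical design, the equalizer and target jointly minimize the mean-squared equalization error, subject to a constraint that excludes the zero target. Falconer and Magee [1] fixed the energy of the target. The monic constraint fixes its first tap instead [2]. The unit-energy error is never the larger of the two (see [3]), yet simulations favor the monic design [4].

Venkataramani and Erden [5] explained the success of the monic design through *a posteriori equivalence*. They showed that for IID equal-energy symbols, the IIR monic target and its equalizer reproduce the a posteriori probabilities (APPs) of the original channel. Thus no other constraint can do better in the IIR limit. Their argument does not show that the unit-energy design does worse. It also cannot be applied to that design, which has no IIR solution on the channels considered here.

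This suggests a question: *What does the unit-energy receiver do as it is given more and more states?* Its equalization error keeps falling, so one might expect it to settle at some fixed loss. We show that it stops working. For IID binary inputs and real rational channels with nondegenerate peaks, the following hold for sufficiently large $L$ and SNR.

1. The generalized mutual information (GMI) is of exact order $\min\{1,\mathsf{SNR}^{1/3}/L\}$. It approaches one bit when $L^3/\mathsf{SNR}\to0$ and zero when $L^3/\mathsf{SNR}\to\infty$. In the latter regime, the symbol APPs computed with the nominal noise variance tend on average to $1/2$.
2. When $L$ exceeds a constant multiple of $\mathsf{SNR}^{1/3}$, the bit error rate (BER) is at least of order $\mathsf{SNR}^{-1/3}$.
3. If the only peak is at DC or at the Nyquist frequency, the last bound improves to $\min\{1,\sqrt{L/\mathsf{SNR}}\}$. For these channels, the high-SNR error exponent at a fixed length is $O(L^{-3})$.

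It is elementary that a long unit-energy target concentrates near the spectral peaks of the channel. It has also long been understood that equalization error is an imperfect guide to detection, which led to designs based on effective SNR [5], [6] and on GMI [7], [8]. The closest earlier negative result is due to Martin, Ding, Evans and Johnson [9]. They showed that with an infinitely long equalizer, the zeros of the unit-energy target lie on the unit circle, and that this can reduce the bit rate of a multicarrier system. Such zeros need not harm a Viterbi detector, since the standard partial response targets have them too. We know of no earlier result on the large-$L$ behavior of the BER or GMI of this receiver.

Our proofs draw on two other subjects. The target is an extreme eigenvector of a Toeplitz matrix. The $L^{-2}$ behavior of extreme eigenvalues goes back to [10], and eigenvector asymptotics for banded matrices whose symbol has a single minimum appear in [11]. We prove a version that allows several peaks and is uniform in the SNR. The second subject is one-bit sigma-delta modulation. Stable modulators of high order were constructed in [12], [13], and the Viterbi algorithm was deliberately used as a modulator in [14]. We need a randomized modulator that tolerates unbounded inputs and has almost full output entropy.

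Section II reviews the receiver. Section III gives a guarantee for arbitrary targets, which shows that the monic design is safe at all large lengths. Section IV contains the main results, and Section V gives an example in which the degradation begins at $L=3$. Two longer proofs are placed in the appendices.

### A. Definitions and Notation

A sequence $v=\{v_n\}$ has transform $V(\omega)=\sum_n v_nD^n$, where $D=e^{-j\omega}$. We also regard transforms as functions of $D$. Convolution is denoted by $\star$, and $\ddot v_n=v_{-n}^*$. The $\ell^2$, $\ell^1$ and $\ell^\infty$ norms are $\|v\|$, $\|v\|_1$ and $\|v\|_\infty$. We abbreviate $\frac1{2\pi}\int_{-\pi}^{\pi}(\cdot)\,d\omega$ to $\int(\cdot)$, and write
$$
\operatorname{gm}(v)=\exp\int\log|V|
$$
for the geometric mean of $|V|$. Logarithms are natural, $\mathrm{KL}$ is relative entropy, and $Q$ is the Gaussian tail function.

The letters $c$ and $C$ denote positive constants that may change from line to line. These, and the constants $\rho<1$, $\sigma_0$, $R_0$ and $L_0\ge R_0$, depend only on the channel response. In particular, they do not depend on $L$ or on the SNR. We write $X\asymp Y$ for $cY\le X\le CY$.

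### B. ISI Channel Model

The channel is
$$
y=h\star x+w,
$$
where $x$ is IID and uniform on $\{-1,+1\}$, and $w$ is independent white Gaussian noise of variance $\sigma^2$. We make the following assumptions throughout.

- $H=H_1/H_2$, where $H_1$ and $H_2$ are real polynomials in $D$ and $H_2$ has no zero on the unit circle.
- $\max_\omega|H(\omega)|=1$ and $\mathsf{SNR}=1/\sigma^2\ge1$.
- The second derivative of $|H|^2$ is nonzero at every frequency where $|H|=1$.

Spectral nulls are allowed. The frequencies $\omega_1,\dots,\omega_m\in(-\pi,\pi]$ at which $|H|=1$ are the *peaks*. The real polynomial
$$
P_0=\prod_{l=1}^m(1-e^{j\omega_l}D)
$$
satisfies
$$
1-|H|^2\asymp|P_0|^2. \tag{1}
$$

We call the channel *single-peak* if $m=1$, in which case the peak is $0$ or $\pi$. Multiplying all sequences by $(-1)^n$ exchanges these two cases.

## II. Review of MMSE Channel Shortening

### A. Equalizer and Detector

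Let $g=\{g_0,\dots,g_{L-1}\}$ be a nonzero real target, and put
$$
A=\frac1{|H|^2+\sigma^2},\qquad F^\circ=H^*A .
$$
The IIR MMSE equalizer for $g$ is $GF^\circ$. Its output is therefore $z=g\star u$, where $u=f^\circ\star y$ is the linear MMSE estimate of $x$. The estimation error
$$
\varepsilon=u-x=f^\circ\star w-\sigma^2a\star x \tag{2}
$$
has spectrum $\sigma^2A$. Since $|F^\circ|^2\ge|H|^2/4$, it follows from (1) that
$$
\|f^\circ\star v\|^2\ge\tfrac14\|v\|^2-C\|p_0\star v\|^2 \tag{3}
$$
for every finite-energy $v$.

The detector observes $z_0,\dots,z_{M-1}$. It returns a sequence $\hat x$ that minimizes
$$
J(x')=\sum_{n=0}^{M-1}\big(g\star(u-x')\big)_n^2 \tag{4}
$$
over all binary sequences $x'$ on $\mathcal I=\{-L+1,\dots,M-1\}$. Ties may be broken arbitrarily.

### B. Target Design

The equalization error is
$$
\operatorname{mse}(g)=\frac{\mathsf E J(x)}M=\sigma^2\int A|G|^2 .
$$
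The *monic design* minimizes it subject to $g_0=1$. The *unit-energy design* minimizes it subject to $\|g\|=1$. Thus a unit-energy target is a real unit eigenvector for the least eigenvalue $\lambda$ of the matrix $(a_{i-k})_{0\le i,k<L}$, and its error is $\sigma^2\lambda$. If this eigenvalue is multiple, our results hold for every choice of eigenvector.

### C. Performance Measures

The BER and the GMI are the limits as $M\to\infty$ of
$$
P_b=\frac1M\sum_{n=0}^{M-1}\Pr\{\hat x_n\ne x_n\},\qquad
I=\sup_{s\ge0}\frac1M\,\mathsf E\log\frac{e^{-sJ(x)}}{\mathsf E_U\,e^{-sJ(x')}}. \tag{5}
$$
Here $\mathsf E_U$ averages over $x'$ drawn from the uniform distribution $U$, with $u$ fixed. We do not need the limits to exist, because every bound below holds for all limit points.

The GMI is the standard achievable rate for IID random codes decoded with a given metric [15], and it is at most $\log2$. The supremum over $s$ gives the receiver the best possible value for the noise variance of the target channel.

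## III. A Guarantee for Arbitrary Targets

Scaling $g$ changes its equalization error but does not change $P_b$ or $I$. We first identify a normalization under which a small error does guarantee good detection.

**Theorem 1.** *For any target $g$, let $\eta=\operatorname{mse}(g)/\operatorname{gm}(g)^2$. If $\eta\le1$, then*
$$
I\ge\log2-\eta\Big(1+\log\frac1\eta\Big),\qquad
P_b\le6\eta\Big(1+\log\frac1\eta\Big).
$$

*Proof.* Scale $g$ so that $\operatorname{gm}(g)=1$. The minimum-phase filter $\tilde g$ with the same magnitude response then has $\tilde g_0=1$. Replacing $g$ by $\tilde g$ in (4) changes only end terms. These are bounded, uniformly in $x'$, by a random variable whose mean is $O(1)$ as $M\to\infty$.

For every real $\tau$ we have $e^{-s(\tau-1)^2}+e^{-s(\tau+1)^2}\le1+e^{-s}$. Averaging over $x'_{M-1},x'_{M-2},\dots,x'_0$ in this order shows that, for the target $\tilde g$,
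$$
\mathsf E_Ue^{-sJ(x')}\le\Big(\frac{1+e^{-s}}2\Big)^M .
$$
Hence $I\ge\log2-e^{-s}-s\eta$. Taking $s=\log(1/\eta)$ proves the first bound.

Next let $d=(\hat x-x)/2$ on $\mathcal I$, and let $\|\cdot\|_M$ be the norm over $0\le n<M$. Since $J(\hat x)\le J(x)$, the triangle inequality gives $\|g\star d\|_M^2\le J(x)$. Write $\mathcal H$ for entropy. Gibbs' inequality gives
$$
\mathcal H(d)\le s\,\mathsf E\|\tilde g\star d\|_M^2+\log\sum_{d'\in\{0,\pm1\}^{\mathcal I}}e^{-s\|\tilde g\star d'\|_M^2}
\le M(s\eta+2e^{-s/4})+O(1).
$$
Here we again summed in reverse order, using that at most one integer is at distance less than $1/2$ from a given real number.

On the other hand, $d$ determines $x_n$ wherever $d_n\ne0$. Therefore
$$
\mathcal H(d)\ge\mathcal H(x_{\mathcal I})-\mathcal H(x_{\mathcal I}\mid d)\ge MP_b\log2 .
$$
Taking $s=4\log(1/\eta)$ proves the second bound. ∎

**Corollary 1.** *For the monic design, $\eta\le C/\mathsf{SNR}$ for every $L>\deg H_1$. Hence $I\to\log2$ and $P_b\to0$ as $\mathsf{SNR}\to\infty$, uniformly over these lengths.*

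*Proof.* A monic target has $\operatorname{gm}(g)\ge1$. The optimal one has an error no larger than that of the monic minimum-phase version of $h_1$. That error is at most $\sigma^2\|h_2\|^2/\operatorname{gm}(h_1)^2$. ∎

## IV. Sequence Detection with a Unit-Energy Target

From now on, $g$ is a unit-energy target of length $L\ge L_0$. It is convenient to put
$$
\bar g=L^{3/2}g,\qquad \bar J=L^3J,\qquad N=L-1+2m .
$$

### A. Shape of the Target

The target is close to a sum of sinusoids whose frequencies lie near the peaks. A short filter removes these sinusoids and leaves one small transient at each end. The following lemma makes this precise.

**Lemma 1.** *The following statements hold.*

*(a) We have $1/2\le\lambda\le C$ and $\|p_0\star g\|^2\le CL^{-2}$.*

*(b) There are real frequencies $\omega_l^\pm$ with $|\omega_l^\pm-\omega_l|\le C/L$ such that*
$$
P=\prod_{l=1}^m(1-e^{j\omega_l^-}D)(1-e^{j\omega_l^+}D)
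$$
*has real coefficients, $\|p-p_0\star p_0\|_1\le CL^{-2}$, and*
$$
(p\star\bar g)_n=b_n+b'_{N-n}+r_n . \tag{6}
$$
*Here $b$ and $b'$ are real and causal, $|b_n|+|b'_n|\le C\rho^n$, and $\|r\|_1\le C\rho^L$. Moreover, $|B(\omega_*)|\ge c$ at some peak $\omega_*$. If $m=1$, then $b'=\pm b$.*

*(c) We have $\|p_0\star p_0\star\bar g\|_1\le C$ and $\operatorname{gm}(\bar g)\ge c$.*

Lemma 1 is proved in Appendix A.

We shall examine the target with short wave packets. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $[0,1]$ and equals one on $[1/3,2/3]$. For a peak $\omega_*$ and a positive integer $R$, let $\chi^R_n=\chi(n/R)e^{j\omega_*n}$. If $|k_n|\le C\rho^{|n|}$, then the Lipschitz property of $\chi$ gives
$$
\|k\star\chi^R-K(\omega_*)\chi^R\|_\infty\le C/R. \tag{7}
$$
A factor $1-e^{j\omega}D$ acts on the envelope of the packet as a first difference plus a term of relative size $O(|\omega-\omega_*|)$. Thus, for $R\le L$,
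$$
\|p_0\star\chi^R\|_\infty\le C/R,\qquad\|p\star\chi^R\|_\infty\le C/R^2. \tag{8}
$$

**Lemma 2.** *Let $R_0\le R\le L$ and $\mathcal W=[0,2R]\cup[N-R,N+R]$. There is a real filter $\phi$, supported on $[0,2R)$ and with $\|\phi\|_\infty\le CR^{-2}$, such that $\psi=\phi\star\bar g$ satisfies*
$$
\sum_{0\le n<R}\psi_n^2\ge cR,\qquad\|f^\circ\star\psi\|^2\ge cR,\qquad\sum_{n\notin\mathcal W}|\psi_n|\le C/R .
$$

*Proof.* First take $\phi=p\star\chi^R$, with $\omega_*$ as in Lemma 1. Then $\psi=(p\star\bar g)\star\chi^R$. For $R/3\le n\le2R/3$, (6) and (7) give
$$
|\psi_n|\ge|B(\omega_*)|-C/R-C\rho^{L/3}\ge c .
$$
We can therefore replace $\phi$ by its real or imaginary part so that the first inequality holds.

By (6) and (8),
$$
\|p_0\star\psi\|\le\|p\star\bar g\|_1\,\|p_0\star\chi^R\|\le CR^{-1/2}.
$$
The second inequality now follows from (3). Finally, the exponential decay in (6) bounds the sum outside $\mathcal W$ by $CR\rho^R\le C/R$. ∎

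### B. The Detector as a Noise-Shaping Quantizer

By Lemma 1(c), the metric (4) is almost blind to any discrepancy $u-x'$ whose spectrum has a double zero at every peak. Producing such a discrepancy is the task of a second-order sigma-delta modulator. The next lemma shows that very many binary sequences accomplish it.

**Lemma 3.** *For every integer $R\ge R_0$ and all sufficiently large $M$, there is a conditional distribution $\nu(\cdot\mid u)$ on $\{-1,+1\}^{\mathcal I}$ such that*
$$
\mathrm{KL}\big(\nu(\cdot\mid u)\,\|\,U\big)\le CM/R\quad\text{for every }u,
$$
*and such that $x'\sim\nu(\cdot\mid u)$ satisfies $\mathsf E\bar J(x')\le CR^3M$.*

Lemma 3 is proved in Appendix B. Taking $R=R_0$, we see that the Viterbi path satisfies
$$
\mathsf E\bar J(\hat x)\le CM. \tag{9}
$$
In contrast, the transmitted path has
$$
\mathsf E\bar J(x)=\lambda\sigma^2L^3M. \tag{10}
$$
Thus, when $L^3\gg\mathsf{SNR}$, the detector finds a path that fits the observations much better than the transmitted one.

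### C. Achievable Rate

**Theorem 2.** *For the unit-energy design with $L\ge L_0$ and $\sigma\le\sigma_0$,*
$$
c\min\Big\{1,\frac{\mathsf{SNR}^{1/3}}L\Big\}\le I\le C\min\Big\{1,\frac{\mathsf{SNR}^{1/3}}L\Big\}.
$$
*The upper bound holds for all $\sigma\le1$. Moreover, $I\to\log2$ and $P_b\to0$ whenever $L\ge L_0$ and $L^3/\mathsf{SNR}\to0$.*

*Proof.* We may use $\bar J$ in place of $J$ in (5). By Jensen's inequality,
$$
-\log\mathsf E_Ue^{-s\bar J(x')}\le s\,\mathsf E_\nu\bar J(x')+\mathrm{KL}(\nu\|U).
$$
Lemma 3 therefore gives, for all $s\ge0$,
$$
-\frac1M\mathsf E\log\mathsf E_Ue^{-s\bar J(x')}\le C_1sR^3+C_1/R. \tag{11}
$$
Take $R=\lfloor(2C_1)^{-1/3}L\sigma^{2/3}\rfloor$. Then $C_1R^3\le\lambda\sigma^2L^3$. If $R\ge R_0$, (10) and (11) show that $I\le C_1/R$. If $R<R_0$, the bound $I\le\log2$ suffices. This proves the upper bound.

For the lower bound, let $R_0\le R\le L$ and take $\phi,\psi$ from Lemma 2. For $1\le i\le M/(2R)$, put $n_i=2Ri-1$ and
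$$
Y_i=R^{-1/2}\big(\psi\star(u-x')\big)_{n_i}.
$$
These quantities are obtained by applying $\phi$ to disjoint segments of $\bar g\star(u-x')$. Since $\|\phi\|^2\le CR^{-3}$, the Cauchy–Schwarz inequality gives
$$
\sum_iY_i^2\le s\bar J(x'),\qquad s=C_2R^{-4}.
$$

Let $x'\sim U$, and condition on $u$ and on the symbols $x'_n$ with $n\le n_i-R$. Since $\psi$ is causal, this fixes $Y_1,\dots,Y_{i-1}$. It also makes $Y_i$ a constant minus
$$
Z=R^{-1/2}\sum_{0\le k<R}\psi_kx'_{n_i-k}.
$$
The variable $Z$ is symmetric, with $\mathsf EZ^2\ge c$ and $\mathsf EZ^4\le3(\mathsf EZ^2)^2$. By the Paley–Zygmund inequality, $Z^2\ge\frac12\mathsf EZ^2$ with probability at least $1/12$. By symmetry, $Y_i^2\ge\frac12\mathsf EZ^2$ with probability at least $1/24$.

The conditional mean of $e^{-Y_i^2}$ is thus at most $1-c$. Conditioning successively gives
$$
\mathsf E_Ue^{-s\bar J(x')}\le(1-c)^{\lfloor M/2R\rfloor}.
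$$
Together with (10), this yields
$$
I\ge\frac cR-\frac{C\sigma^2L^3}{R^4}.
$$
Choose $R=\max\{R_0,\lceil C_3L\sigma^{2/3}\rceil\}$, with $C_3$ so large that the second term is at most half the first. For $\sigma\le\sigma_0$ we have $R\le L$, and the lower bound follows.

Finally, Lemma 1(a) and (c) give $\eta\le C\sigma^2L^3$. The last assertion follows from Theorem 1. ∎

Soft-output detectors customarily take the noise variance of the target channel to be the equalization error. In [5] this was shown to give the exact APPs for the IIR monic design. The same practice has the opposite effect here.

**Corollary 2.** *Let $P_T(x'\mid z)\propto\exp(-J(x')/2\sigma_v^2)$, where $\sigma_v^2=\operatorname{mse}(g)$. For the unit-energy design with $L\ge L_0$,*
$$
\limsup_{M\to\infty}\frac1M\sum_{n=0}^{M-1}\mathsf E\Big(P_T(x'_n=1\mid z)-\frac12\Big)^2\le C\Big(\frac{\mathsf{SNR}}{L^3}\Big)^{1/4}.
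$$

*Proof.* We have $P_T\propto e^{-s\bar J}$ with $s\le1/(\sigma^2L^3)$. Since $\bar J\ge0$,
$$
\mathrm{KL}(P_T\|U)\le-\log\mathsf E_Ue^{-s\bar J(x')}.
$$
Put $R=\lceil(\sigma^2L^3)^{1/4}\rceil$. The claim is trivial if $R<R_0$. Otherwise, (11) gives $\mathsf E\,\mathrm{KL}(P_T\|U)\le CM/R$. As $U$ is a product distribution, $\mathrm{KL}(P_T\|U)$ is at least the sum of the relative entropies of the marginals. Pinsker's inequality completes the proof. ∎

### D. Bit Error Rate

A small path metric means that the decision errors cancel most of the filtered noise. But errors come in multiples of two, whereas the noise is continuous. The next lemma uses this mismatch to force errors into a short set of positions.

**Lemma 4.** *There is a constant $c_0>0$ with the following property. Let $\phi$ be real and supported on $[0,2L]$, and let $\psi=\phi\star\bar g$. Suppose that a finite set $\mathcal W$, a finitely supported integer sequence $\iota$, and a number $\alpha>0$ satisfy*
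$$
\|\phi\|_1\le\alpha,\qquad\sum_{k\notin\mathcal W}|\psi_k-\iota_k|\le\alpha,\qquad
\alpha\le c_0\min\{1,\sigma\|f^\circ\star\psi\|\}.
$$
*Then $P_b\ge1/(2|\mathcal W|)$.*

*Proof.* Set $\hat x=x$ outside $\mathcal I$. Put $d=(\hat x-x)/2$ and $t=\bar g\star(u-\hat x)$, so that
$$
\psi\star\varepsilon=\phi\star t+2\psi\star d. \tag{12}
$$
Choose $n$ uniformly from $[2L,M-1]$, independently of everything else. By (9), $\mathsf E|(\phi\star t)_n|\le C_4\alpha$ for large $M$. Hence $|(\phi\star t)_n|\le4C_4\alpha$ with probability at least $3/4$.

Let $\mathcal E$ be the event that $d_{n-k}=0$ for all $k\in\mathcal W$. On this event, $2(\psi\star d)_n$ is within $2\alpha$ of the even integer $2(\iota\star d)_n$. By (12),
$$
\Pr(\mathcal E)\le\tfrac14+\Pr\big\{\operatorname{dist}((\psi\star\varepsilon)_n,2\mathbb Z)\le(2+4C_4)\alpha\big\}.
$$

Given $n$ and $x$, the variable $(\psi\star\varepsilon)_n$ is Gaussian with standard deviation $v=\sigma\|f^\circ\star\psi\|$, by (2). Its density modulo two is at most $\frac12+\frac1{\sqrt{2\pi}\,v}$. The last probability is therefore at most $1/4$ if $c_0$ is small. Thus $\Pr(\mathcal E)\le1/2$. The union bound gives $1-\Pr(\mathcal E)\le|\mathcal W|P_b+o(1)$, and the lemma follows. ∎

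**Theorem 3.** *For the unit-energy design with $L\ge L_0$ and $\mathsf{SNR}\ge1$, the following hold.*

*(a) If $L\ge C\,\mathsf{SNR}^{1/3}$, then $P_b\ge c\,\mathsf{SNR}^{-1/3}$.*

*(b) If the channel is single-peak and $L\ge C\,\mathsf{SNR}^{1/3}$, then*
$$
P_b\ge c\min\big\{1,\sqrt{L/\mathsf{SNR}}\big\}.
$$
*In particular, $\liminf_{L\to\infty}P_b\ge c$, with the same constant $c$ at every SNR.*

*(c) If the channel is single-peak, then*
$$
P_b\ge\frac1{16L}\,Q\Big(C\sqrt{\mathsf{SNR}/L^3}\Big).
$$

*Proof.* (a) Apply Lemma 4 to the filter of Lemma 2, with $\iota=0$ and $\alpha=C/R$. Here $\sigma\|f^\circ\star\psi\|\ge c\sigma\sqrt R$. The hypotheses hold for $R=\lceil C_5\sigma^{-2/3}\rceil$ with $C_5$ large, and the assumption on $L$ ensures that $R\le L$. Since $|\mathcal W|\le4R+2$, the claim follows.

(b) We may assume that the peak is at zero, so that $P_0=1-D$. Put $W=\lfloor L/2\rfloor$. For an integer $1\le R\le L/20$, define the trapezoid
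$$
\tau_n=\max\big\{0,\min\{1,\,n/R,\,(W-n)/R\}\big\}.
$$
Let $\beta=\sum_nb_n$, so that $|\beta|\ge c$, and take $\phi=\beta^{-1}p\star\tau$. The second difference of $\tau$ consists of four impulses of size $1/R$. By Lemma 1(b),
$$
\|\phi\|_1\le C(R^{-1}+WL^{-2})\le C/R .
$$

Let $\iota=\mathbf 1_{[0,W]}\pm\mathbf 1_{[N,N+W]}$, with the sign given by $b'=\pm b$. Let $\mathcal W$ consist of the integers within distance $2R$ of $\{0,W,N,N+W\}$. If $n$ is at distance $\ell>2R$ from $\{0,W\}$, then $\tau_{n-k}=\mathbf 1_{[0,W]}(n)$ for $|k|\le\ell-R$. Therefore
$$
|\beta^{-1}(b\star\tau)_n-\mathbf 1_{[0,W]}(n)|\le C\rho^{\ell-R}.
$$
The same argument applies to the second term of (6). Summing over $n$ gives
$$
\sum_{n\notin\mathcal W}|\psi_n-\iota_n|\le C\rho^R+CL\rho^L\le C/R .
$$
In particular, $\|\psi\|^2\ge cL$. Also, $\|p_0\star\psi\|\le C\|p_0\star\tau\|\le C$. By (3), we obtain $\sigma\|f^\circ\star\psi\|\ge c\sigma\sqrt L$.

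Lemma 4 now applies with $\alpha=C/R$ and
$$
R=\big\lceil C_6/\min\{1,\sigma\sqrt L\}\big\rceil
$$
for a large constant $C_6$. The assumption on $L$ ensures that $R\le L/20$. Since $|\mathcal W|\le16R+4$, the claim follows.

(c) Again let the peak be at zero. Put $q=\ddot g\star g$. Let $d$ be the error sequence with $d_n=1$, $d_{n+1}=-1$ and no other nonzero entries, placed away from the ends of the block. With probability $1/4$ we have $(x_n,x_{n+1})=(-1,+1)$. In that case $x+2d$ is binary, and
$$
J(x+2d)-J(x)=4\|g\star d\|^2-4\langle q\star d,\varepsilon\rangle .
$$
If this difference is negative, then $\hat x$ has an error in $[n-L+1,n+L]$. Otherwise, $\hat x+2d$ would have a smaller metric than $\hat x$.

Given the two symbols, the contribution of the data to $\langle q\star d,\varepsilon\rangle$ is symmetric about $\sigma^2\langle a\star q\star d,d\rangle\ge0$, by (2). It is therefore nonnegative with probability at least $1/2$. The contribution of the noise is independent and Gaussian. Averaging over $n$, we obtain
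$$
2LP_b\ge\frac18\,Q\Big(\frac{\|g\star d\|^2}{\sigma\|f^\circ\star q\star d\|}\Big). \tag{13}
$$

Lemma 1(a) gives $\|g\star d\|^2\le CL^{-2}$. Since $q_0=1$ and $q_{\pm L}=0$, the Cauchy–Schwarz inequality gives $\|q\star d\|^2\ge2/L$. Lemma 1(c) gives
$$
\|p_0\star q\star d\|\le\|p_0\star p_0\star g\|_1\le CL^{-3/2}.
$$
Hence $\|f^\circ\star q\star d\|^2\ge c/L$, by (3). Substituting into (13) completes the proof. ∎

**Remark 1.** At a fixed length $L\ge L_0$, the BER does tend to zero as the SNR grows, by Theorem 2. The floor in part (b) belongs to the long-target limit, in which the monic design is optimal. At a fixed length, part (c) gives
$$
\limsup_{\sigma\to0}\,(-2\sigma^2\log P_b)\le CL^{-3}.
$$
This is a loss of at least $30\log_{10}L-O(1)$ dB against any fixed receiver with a positive error exponent.

## V. Examples

After normalization, every rational channel with nonnegative taps and two adjacent nonzero taps satisfies our assumptions and is single-peak. This includes the channel $h_n=e^{-n/2}$, $0\le n\le8$, studied in [5].

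The untruncated version of that channel can be treated explicitly. Let $h_n=\kappa^n$ for $n\ge0$, where $\kappa=e^{-1/2}$. We leave the gain unnormalized, since (13) holds for any gain and any $L$.

As $\sigma\to0$, we have $F^\circ\to1-\kappa D$ and $A\to|1-\kappa D|^2$. The limiting Toeplitz matrix is tridiagonal, so the unit-energy target tends, up to sign, to the sine window
$$
g_n=\sqrt{\frac2{L+1}}\,\sin\frac{\pi(n+1)}{L+1}.
$$
By (13), the exponent $\limsup_{\sigma\to0}(-2\sigma^2\log P_b)$ is at most
$$
E_L=\frac{\big(\int|1-D|^2|G|^2\big)^2}{\int|1-\kappa D|^2|1-D|^2|G|^4}.
$$

We compare this with the maximum-likelihood benchmark $\min_d\|h\star d\|^2$, taken over nonzero ternary sequences. The minimum equals $2/(1+\kappa)\approx1.245$ and is attained at $d=\{1,-1\}$. The following values are evaluations of these formulas.

| Target length $L$ | 2 | 3 | 5 | 7 | 11 |
|---|---|---|---|---|---|
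| Trellis states | 2 | 4 | 16 | 64 | 1024 |
| $E_L$ | 0.939 | 0.716 | 0.401 | 0.235 | 0.094 |
| Loss is at least (dB) | 1.2 | 2.4 | 4.9 | 7.2 | 11.2 |

A linear MMSE equalizer followed by a slicer has exponent $1/(1+\kappa^2)\approx0.731$, a loss of 2.3 dB. At high SNR, the four-state unit-energy receiver is therefore already worse than a receiver with no trellis. The 1024-state receiver is worse by more than 8.8 dB.

## VI. Summary

We compared two classical normalizations of the MMSE target for IID binary inputs on real rational channels with nondegenerate peaks. Equalization error guarantees good detection when it is small relative to the squared geometric mean of the target response. The monic constraint controls this ratio, whereas the unit-energy constraint does not.

The unit-energy receiver breaks down at a target length of order $\mathsf{SNR}^{1/3}$. At high SNR, its GMI beyond that length decays in inverse proportion to $L$. On single-peak channels, its long-target limit has an error floor that no increase in SNR removes.

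The GMI bounds match up to constants, but we have not shown that the BER bounds are tight. We have also not treated degenerate peaks, FIR equalizers, or codes with spectral constraints.

## Appendix A: Proof of Lemma 1

*Step 1: The eigenvalue.* Let $\lambda_0=\min A=1/(1+\sigma^2)\ge1/2$. Since $A$ attains its minimum at only finitely many frequencies, $\lambda>\lambda_0$. We have
$$
\tfrac14(1-|H|^2)\le A-\lambda_0,\qquad
(A-\lambda_0)|H_1|^2\le(1-|H|^2)|H_2|^2. \tag{14}
$$

Use the trial vector $v=h_1\star\chi^R$, with $R=\lfloor L/2\rfloor$ and any peak $\omega_*$. A complex trial vector is permitted because the matrix is real symmetric. For large $L$, the vector $v$ is supported on $[0,L-1]$, and (7) gives $\|v\|^2\ge cL$. By (1), (14) and the first bound in (8),
$$
\int(A-\lambda_0)|V|^2\le C\|p_0\star\chi^R\|^2\le C/L .
$$
Hence $\lambda-\lambda_0\le CL^{-2}$. The first inequality in (14) then gives $\|p_0\star g\|^2\le C(\lambda-\lambda_0)$. This proves (a).

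*Step 2: Factorization.* Put $\mu=1/\lambda-\sigma^2$, so that $0<1-\mu\le CL^{-2}$. Then
$$
A-\lambda=\frac{\lambda W_\mu}{|H_1|^2+\sigma^2|H_2|^2},\qquad W_\mu=\mu|H_2|^2-|H_1|^2 .
$$
Regard $W_\mu$ as a Laurent polynomial in $D$. Choose a closed annulus $\rho_0\le|D|\le1/\rho_0$ in which the only zeros of $W_1$ are the $m$ double zeros at the peaks. By Rouché's theorem, $W_\mu$ has exactly $2m$ zeros in this annulus when $L$ is large.

On the unit circle, $W_\mu$ is negative at each peak and positive at distance $C\sqrt{1-\mu}$ on either side. The $2m$ zeros therefore lie on the circle, at frequencies $\omega_l^\pm$ within $C/L$ of $\omega_l$. This defines $P$. The zeros form conjugate pairs and avoid $D=\pm1$. Hence $P$ has real coefficients and $D^{-m}P$ is real on the circle.

The power sums of these zeros are contour integrals over the boundary of the annulus, so they are analytic in $\mu$ near $1$. The same is then true of the coefficients of $P$. Consequently,
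$$
\|p-p_0\star p_0\|_1\le C(1-\mu)\le CL^{-2}.
$$

The quotient $W_\mu/(D^{-m}P)$ is a real, even trigonometric polynomial without zeros in the annulus. As $\mu\to1$, it converges to one with the same property. By the Fejér–Riesz theorem, it equals $\pm|\Gamma|^2$ for a real polynomial $\Gamma$ of bounded degree. This polynomial has no zeros in $|D|\le1/\rho_0$, and $|\Gamma|\asymp1$ on the circle. The coefficients of $1/\Gamma$ are therefore $O(\rho^n)$ for any fixed $\rho\in(\rho_0,1)$.

Similarly, write $|H_1|^2+\sigma^2|H_2|^2=|\Theta|^2$, where the real polynomial $\Theta$ has no zeros in the closed unit disc. Its degree and coefficients are bounded. Its constant coefficient has modulus at least $\operatorname{gm}(h_1)$.

With $K=\Theta/\Gamma$, we obtain
$$
A-\lambda=\pm\lambda D^{-m}P/|K|^2. \tag{15}
$$
Here $|k_n|\le C\rho^n$, $|k_0|\ge c$, and $|K|\asymp1$ near the peaks. Both $K$ and $1/K$ are causal and stable. We shall not need a bound on $1/K$ that is uniform in $\sigma$.

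*Step 3: The two transients.* The eigenvector equation says that the coefficients of $D^0,\dots,D^{L-1}$ in $(A-\lambda)G$ vanish. Introduce the inner product
$$
[X,Y]=\int XY^*/|K|^2 .
$$
By (15), the polynomial $PG$ is orthogonal to $\mathcal M=\operatorname{span}\{D^m,\dots,D^{N-m}\}$. Let $\mathcal N$ be the orthogonal complement of $\mathcal M$ among real polynomials of degree at most $N$. Then $PG\in\mathcal N$ and $\dim\mathcal N=2m$.

Consider the $2m$ functions
$$
D^iK,\qquad D^{N-i}K^*,\qquad0\le i<m. \tag{16}
$$
Each is orthogonal to $\mathcal M$, because $1/K$ is causal. Each of the two families is orthonormal.

Let $K_N$ be $\Theta$ times the truncation of $1/\Gamma$ at degree $\lfloor N/2\rfloor$. Then
$$
\|k-k_N\|_1\le C\rho^{N/2},\qquad\sup_\omega\frac{|K-K_N|}{|K|}\le C\rho^{N/2}.
$$
The second bound is uniform in $\sigma$ because $\Theta$ cancels. For large $L$, the function $D^{i+i'-N}K_N/K^*$ contains only negative powers of $D$. Thus $[D^iK_N,D^{N-i'}K^*]=0$, and the inner products between the two families in (16) are $O(\rho^{N/2})$.

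Now replace $K$ by $K_N$ in (16), and subtract from each resulting polynomial its projection on $\mathcal M$. Both operations move the functions by $O(\rho^{N/2})$ in the weighted norm. We obtain $2m$ almost orthonormal elements of $\mathcal N$, which must form a basis.

Since $|K|\le C$, the subtracted projections have $\ell^2$ norm $O(\rho^{N/2})$, and hence $\ell^1$ norm $O(\sqrt N\rho^{N/2})$. Expanding $PG$ in the basis and increasing $\rho<1$, we find
$$
PG=U_1K+D^N(U_2K)^*+\Delta. \tag{17}
$$
Here $U_1$ and $U_2$ are real polynomials of degree less than $m$. If $\gamma>0$ is the Euclidean norm of their combined coefficients, then the coefficients of $\Delta$ have $\ell^1$ norm at most $C\gamma\rho^L$.

The left side of (17) vanishes at each $\omega_l^+$. Hence
$$
|U_1(\omega_l^+)|=|U_2(\omega_l^+)|+O(\gamma\rho^L).
$$
The coefficient norm of a polynomial of degree less than $m$ is comparable to its largest modulus at $m$ separated points of the circle. It follows that $U_1$ has coefficient norm at least $c\gamma$. Thus $|(U_1K)(\omega_*)|\ge c\gamma$ at some peak $\omega_*$.

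When $m=1$, the two polynomials are constants whose moduli differ by $O(\gamma\rho^L)$. We may then take $U_2=\pm U_1$ and absorb the difference into $\Delta$.

*Step 4: Normalization.* The frequencies $\omega_l^+$ are separated from each other, as are the $\omega_l^-$. By partial fractions, $1/P$ is a product of two power series with bounded coefficients. Its $n$th coefficient is therefore $O(n+1)$. Since $\|p\star g\|_1\le C\gamma$, we obtain $|g_n|\le C\gamma L$ for $0\le n<L$. The condition $\|g\|=1$ gives $\gamma\ge cL^{-3/2}$.

Conversely, (7) and (17) show that $|(p\star g\star\chi^L)_n|\ge c\gamma$ for $L/3\le n\le2L/3$. By (8),
$$
c\gamma\sqrt L\le\|p\star g\star\chi^L\|\le\|p\star\chi^L\|_1\|g\|\le C/L .
$$
Thus $\gamma\asymp L^{-3/2}$. Multiplying (17) by $L^{3/2}$ proves (b), with $B=L^{3/2}U_1K$ and $B'=L^{3/2}U_2K$.

*Step 5: Proof of (c).* Since $\|\bar g\|_1\le L^2$,
$$
\|p_0\star p_0\star\bar g\|_1\le\|p\star\bar g\|_1+CL^{-2}\|\bar g\|_1\le C .
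$$

Let $\Phi$ be the polynomial with coefficients $p\star\bar g$. It is bounded on the unit disc by a constant $C_7$. The first $m$ coefficients of $U_1K$ are obtained from those of $U_1$ by a bounded triangular matrix with diagonal $k_0$. Hence one of the first $m$ coefficients of $\Phi$ has modulus at least $c$. By Cauchy's estimate, $|\Phi|\ge c$ at some point of the circle $|D|=1/2$.

The function $\log(C_7/|\Phi|)$ is nonnegative and superharmonic, and the Poisson kernel at that point is at least $1/3$. Therefore
$$
\int\log(C_7/|\Phi|)\le3\log(C_7/c).
$$
Since $\operatorname{gm}(p)=1$, we conclude that $\operatorname{gm}(\bar g)=\operatorname{gm}(p\star\bar g)\ge c$. ∎

## Appendix B: Proof of Lemma 3

We construct $x'$ and a sequence $\xi$ such that, outside an event of negligible probability, $u-x'=p_0\star p_0\star\xi$ on $\mathcal I$. We then bound the energy of $\xi$. The construction first replaces $u$ by a uniformly small signal, using a Calderón–Zygmund stopping rule. It then quantizes that signal block by block, with error feedback.

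*Preliminaries.* Let $\mathcal V$ be the $2m$-dimensional space of real sequences in the complex span of $e^{j\omega_ln}$ and $ne^{j\omega_ln}$, $1\le l\le m$. For an interval $T$, let $v_T$ denote $v$ set to zero outside $T$. Let $\Pi_T$ be the orthogonal projection on $\mathcal V_T=\{v_T:v\in\mathcal V\}$.

On $[0,\ell)$, consider the Gram matrix of the sequences $e^{j\omega_ln}$ and $(n/\ell)e^{j\omega_ln}$. After division by $\ell$, it converges to a positive definite block-diagonal matrix. Since $\mathcal V$ is shift invariant, it follows that for $|T|\ge R_0$ and $v\in\mathcal V$,
$$
|v_n|\le C|T|^{-1/2}\|v_T\|\quad\text{whenever }\operatorname{dist}(n,T)\le|T|. \tag{18}
$$

Let $\Sigma$ denote convolution with the causal expansion of $1/P_0^2$, whose $n$th coefficient is $O(n+1)$. Its restriction to an interval of length $\ell$ has Hilbert–Schmidt norm at most $C\ell^2$. If $v$ is supported on an interval and is orthogonal to $\mathcal V$, then $P_0^2$ divides its transform. In that case $\Sigma v$ is supported on the same interval.

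Finally, $u$ is a linear function of independent signs and Gaussian variables, and its spectrum is $|H|^2A\le1$. Therefore
$$
\mathsf E\exp\langle v,u\rangle\le\exp(\|v\|^2/2) \tag{19}
$$
for every real, finitely supported $v$.

*Step 1: Reducing the amplitude.* Let $T_0\supseteq\mathcal I$ be a shortest interval whose length is $R$ times a power of two. For large $M$ we have $|T_0|\le3M$. Consider its dyadic subintervals $T$ of lengths $2^kR$, $k\ge0$. Call such an interval *good* if $\|\Pi_Tu\|^2\le2^k$. By (19),
$$
\Pr\{T\text{ is not good}\}\le C\exp(-c2^k). \tag{20}
$$

If $T_0$ is not good, set $u'=0$ and proceed to Step 2. This event has probability at most $Ce^{-cM/R}$. The second moment of $\max_{x'}\bar J(x')$ is $O(M^2)$ for fixed $L$. By Cauchy–Schwarz, the event contributes $o(1)$ to $\mathsf E\bar J(x')$. We exclude it from the energy estimates below.

If $T_0$ is good, start with $T_0$ and split an interval whenever it is longer than $R$ and both of its halves are good. The final intervals are good and partition $T_0$. On each final interval $T$, set $u'=\Pi_Tu$. By (18),
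$$
|u'_n|\le CR^{-1/2}. \tag{21}
$$

Let $\xi'$ be the sum of $\Sigma(u_T-\Pi_Tu)$ over the final intervals. The terms have disjoint supports, and $u-u'=p_0\star p_0\star\xi'$ on $T_0$. For a fixed interval $T$, (19), Minkowski's inequality and the Hilbert–Schmidt bound give
$$
\big(\mathsf E\|\Sigma(u_T-\Pi_Tu)\|^4\big)^{1/2}\le C|T|^4 .
$$
A final interval longer than $R$ has a half that is not good. By (20), a given interval of length $2^kR$ is therefore final with probability at most $C\exp(-c2^k)$. Applying Cauchy–Schwarz to each term, we obtain
$$
\mathsf E\|\xi'\|^2\le C\sum_{k\ge0}\frac{|T_0|}{2^kR}\,(2^kR)^4\exp(-c2^k)\le CR^3M. \tag{22}
$$

*Step 2: Randomized quantization.* Divide $T_0$ into consecutive blocks $T_1,T_2,\dots$ of length $R$. Append one more block to hold the last feedback term. We define feedback terms $\zeta_i\in\mathcal V_{T_i}$ recursively, starting from $\zeta_1=0$.

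Given $\zeta_i$, draw $x'_{T_i}$ uniformly from the binary blocks that satisfy
$$
\big\|\Pi_{T_i}(u'_{T_i}+\zeta_i-x'_{T_i})\big\|\le1. \tag{23}
$$
Then let $\zeta_{i+1}$ be the unique element of $\mathcal V_{T_{i+1}}$ such that
$$
\langle\zeta_{i+1},v\rangle=\langle u'_{T_i}+\zeta_i-x'_{T_i},v\rangle\quad\text{for all }v\in\mathcal V. \tag{24}
$$
By (23) and (18), the right side has modulus at most $\|v_{T_i}\|\le C\|v_{T_{i+1}}\|$. Hence $\|\zeta_{i+1}\|\le C$, with a constant that does not depend on $i$.

We must check that many blocks satisfy (23). By (21), the point $\Pi_{T_i}(u'+\zeta_i)$ lies in a fixed bounded set. For a uniformly random binary block, express its projection in an orthonormal basis of $\mathcal V_{T_i}$. This projection has identity covariance. By (18), it is a sum of independent centered vectors of norm $O(R^{-1/2})$.

By the central limit theorem, the projection converges to a standard Gaussian vector in $\mathbb R^{2m}$ as $R\to\infty$. Thus, for $R\ge R_0$, a fraction at least $c_1>0$ of all binary blocks satisfy (23). The conditional density of each block with respect to the uniform distribution is at most $1/c_1$.

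Let $\nu(\cdot\mid u)$ be the resulting distribution of $x'$ on $\mathcal I$. Then
$$
\mathrm{KL}(\nu\|U)\le\frac{|T_0|}R\log\frac1{c_1}\le\frac{CM}R .
$$

*Step 3: The metric.* By (24), the sequence
$$
v^{(i)}=u'_{T_i}+\zeta_i-x'_{T_i}-\zeta_{i+1}
$$
is orthogonal to $\mathcal V$. Hence $\Sigma v^{(i)}$ is supported on $T_i\cup T_{i+1}$, and it can be computed using the restriction of $\Sigma$ to that interval.

The three terms other than $x'_{T_i}$ have bounded norm, so their images have energy at most $CR^4$. For a uniform binary block, the mean energy of its image is at most the squared Hilbert–Schmidt norm, which is $O(R^4)$. Conditioning on (23) increases this by a factor of at most $1/c_1$. Thus $\mathsf E\|\Sigma v^{(i)}\|^2\le CR^4$.

Put $\xi''=\sum_i\Sigma v^{(i)}$. Each position belongs to at most two of the supports, so $\mathsf E\|\xi''\|^2\le CR^3M$. The feedback terms telescope, and the last one is supported outside $T_0$. Therefore $\xi=\xi'+\xi''$ satisfies
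$$
u-x'=p_0\star p_0\star\xi\quad\text{on }T_0 .
$$
By Lemma 1(c) and (22),
$$
\mathsf E\bar J(x')\le\|p_0\star p_0\star\bar g\|_1^2\;\mathsf E\|\xi\|^2+o(1)\le CR^3M .
$$
This completes the proof. ∎
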